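# The SFO Complexity of Riemannian Stochastic Optimization Is Nearly $\epsilon^{-2}$ Exactly in Dimensions at Most Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oowada and Iiduka argued that an increasing batch size lowers the stochastic first-order oracle (SFO) complexity of Riemannian stochastic gradient descent from $O(\epsilon^{-4})$ to $O(\epsilon^{-2})$. We determine when any algorithm can attain the exponent $2$ under their assumptions. On every compact manifold of dimension $d\le3$, we show that $\tilde O(\epsilon^{-2})$ stochastic gradients, drawn in $O(\log(1/\epsilon))$ batches, suffice to find an $\epsilon$-stationary point no worse than the initial point. Convexity is not needed. In every dimension $d\ge4$, all algorithms need polynomially more. The same threshold holds on $\mathbb R^d$. On compact manifolds, the complexity with polylogarithmically many batches is $\tilde\Theta(\epsilon^{-\max\{2,(d+1)/2\}})$. With unlimited batches, the exponent is always below $4$ and equals $4-16/d+O(d^{-2})$.

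**Keywords:** Batch Size; Critical Dimension; Lower Bounds; Riemannian Optimization; SFO Complexity

## 1 Introduction

| Study/Theorem | Setting | Batches | SFO Complexity |
|---|---|---|---|
| Ghadimi and Lan (2013) | $\mathbb R^d$, any $d$ | polynomial | $O(\epsilon^{-4})$ |
| Arjevani et al. (2023) | $\mathbb R^d$, $d$ grows with $1/\epsilon$ | any | $\Omega(\epsilon^{-4})$ |
| Foster et al. (2019) | $\mathbb R^d$, convex | any | $\tilde\Theta(\epsilon^{-2})$ |
| Theorem 5 | compact, $d\le3$ | logarithmic | $\tilde\Theta(\epsilon^{-2})$ |
| Theorem 6 | compact, $d\ge4$ | polylogarithmic | $\tilde\Theta(\epsilon^{-(d+1)/2})$ |
| Theorem 7 | compact, $d\ge4$ | any | $\tilde\Omega\big(\epsilon^{-2-\frac{(d-3)^2}{2d(d-1)}}\big)$ |
| Theorem 8 | compact, $d\ge16$ | any | $\Omega\big(\epsilon^{-4+\frac{16}{d+4}}\big)$, $\tilde O\big(\epsilon^{-4+\frac{16}{d+12}}\big)$ |

*Table 1: Stochastic gradients needed to reach gradient norm $\epsilon$. Tildes hide logarithmic factors.*

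Riemannian stochastic gradient descent (RSGD) (Bonnabel, 2013) is usually run on one fixed compact manifold, such as a sphere, a Stiefel manifold or a Grassmann manifold. Oowada and Iiduka (2025) analyzed it under retraction smoothness and bounded variance. They proposed that an increasing batch size (BS) reduces its SFO complexity to $O(\epsilon^{-2})$, which is the cost of estimating a single gradient to accuracy $\epsilon$. We ask whether this cost can be attained on a given manifold by any BS schedule and any update rule. The answer depends only on the dimension.

### 1.1 Previous Results and Our Contributions

**Batch size:** The $O(\epsilon^{-2})$ estimate of Oowada and Iiduka (2025, Appendix A.1) uses $M$ stages of length $\tilde Q_1/(M\epsilon^2-\tilde Q_3\sigma^2/b_0)$, where $b_0$ is the initial BS. This length is positive only if $Mb_0$ is at least of order $\epsilon^{-2}$. The calculation therefore does not give $O(\epsilon^{-2})$ as $\epsilon\to0$.

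**Objective function:** The rate $\tilde O(\epsilon^{-2})$ is known for convex functions (Allen-Zhu, 2018; Foster et al., 2019). The nonconvex lower bound of Arjevani et al. (2023) needs a dimension that grows with $1/\epsilon$, so it does not apply to a fixed manifold.

**Dimension:** Fixed dimension has been studied for exact oracles by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023), and with limited adaptivity by Zhou et al. (2025). The exact-oracle exponent on $\mathbb R^d$ was recently shown to be $2$ for $d\ge7$ (arXiv:2612.39689), and Ou and Paudice (2027) proved that the randomized exponent first reaches $2$ at $d=6$. The upper bounds in these works require noiseless answers, and exact-oracle lower bounds cannot exceed $\epsilon^{-2}$.

**Techniques:** Our first algorithm combines the trapping method of Bubeck–Mikulincer and Hollender–Zampetakis with multilevel sampling in the spirit of Giles (2008). Our second uses the random warm start of Aldous (1983) and Vavasis (1993). In the lower bounds, winding valleys go back to Vavasis, and rarely revealed gradient terms to Arjevani et al. We add a recursive construction of wide rooms whose gentle walls are hard to detect through noise.

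**Contributions:**

- We prove that $\tilde O(\epsilon^{-2})$ is attainable if and only if $d\le3$.
- We find the exact exponent in every dimension for polylogarithmically many batches. This is the regime of an exponentially growing BS with a polynomial budget.
- For unlimited batches on compact manifolds, we find the exponent up to $O(d^{-2})$.

## 2 Preliminaries

Let $\mathcal M$ be a compact connected Riemannian manifold of dimension $d$, without boundary, with a smooth retraction $\mathrm{Retr}$. We are given $x_0\in\mathcal M$, and the objective $f$ is $C^1$.

**Assumption 1 (Retraction Smoothness).** For all $x$ and $v\in T_x\mathcal M$,
$$f(\mathrm{Retr}_x v)\le f(x)+\langle \mathrm{grad}f(x),v\rangle+\tfrac L2\|v\|^2 .$$

**Assumption 2 (Bounded Variance).** A call at $x$ draws a fresh independent sample $\xi$ and returns $\mathrm{grad}f_\xi(x)$. This vector has mean $\mathrm{grad}f(x)$ and variance at most $\sigma^2$.

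**Definition 3 (SFO Complexity).** An *$\epsilon$-solution* is a point $x$ with $\|\mathrm{grad}f(x)\|\le\epsilon$ and $f(x)\le f(x_0)$. The SFO complexity is the least number of calls with which a randomized algorithm returns an $\epsilon$-solution with probability at least $2/3$ on every instance. A *batch* is a set of calls whose locations, equal or not, are fixed before any of them is answered.

The condition $f(x)\le f(x_0)$ prevents an algorithm from succeeding by returning a maximizer, and our lower bounds on $\mathcal M$ use it. We also treat $\mathbb R^d$, assuming that $\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$. On $\mathbb R^d$ our lower bounds hold without the condition. All hard instances are finite averages of $C^\infty$ functions, and their objectives have bounded Hessians.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the manifold, the retraction and $L,\sigma,\Delta>0$. Throughout, $\epsilon$ is small.

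**Charts.** Let $G=\max\|\mathrm{grad}f\|$. Taking $v=-\mathrm{grad}f(x)/L$ gives $G^2/(2L)\le\max f-\min f\le G\operatorname{diam}\mathcal M$, so $G\lesssim1$. Fix finitely many charts $\varphi$, defined near $[-1,1]^d$, such that the images of $[-\frac12,\frac12]^d$ cover $\mathcal M$. The oracle gives unbiased gradients of $F=f\circ\varphi$ with variance $O(1)$. For a constant $\Lambda$,
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\Lambda|y-x|^2. \tag{1}$$
For nearby points this holds because $\varphi(y)=\mathrm{Retr}_{\varphi(x)}v$ with $v=D\varphi(x)(y-x)+O(|y-x|^2)$. For distant points it follows from $G\lesssim1$. On $\mathbb R^d$ we take $F=f$ and $\Lambda=L/2$.

## 3 Complexity Analysis

We first show how to compare objective values over a whole hypersurface using only stochastic gradients. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**Lemma 4 (Hypersurface Scan).** Let $\Sigma$ be a union of $O(1)$ closed $(d-1)$-dimensional boxes, and let $\Sigma\cup\{x\}$ have diameter $O(r)$. Let $0<a\le\Lambda r^2$. Put $V=1$ in a chart and $V=\sigma^2+La$ on $\mathbb R^d$. There is a finite set $\mathcal N\subset\Sigma$ with the following properties.

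1. Each $z\in\Sigma$ has some $v\in\mathcal N$ with $|v-z|\le\sqrt{a/\Lambda}$ and $F(v)\le F(z)+a$.
2. With probability $1-\delta$, all differences $F(v)-F(x)$, $v\in\mathcal N$, can be estimated within $a$ from one batch of size
$$\tilde O\Big(\frac{Vr^2}{a^2}\Big(\frac{\Lambda r^2}{a}\Big)^{(d-3)_+/2}\log\frac1\delta\Big).$$

For $d\le3$, scanning a hypersurface thus costs only a polylogarithmic factor more than comparing two points.

### 3.1 Case (i): Dimension at Most Three

**Theorem 5.** Let $d\le3$. On $\mathcal M$, an $\epsilon$-solution can be found with $\tilde O(\epsilon^{-2})$ calls in $O(\log(1/\epsilon))$ batches. On $\mathbb R^d$, the same holds with $\tilde O((\sigma^2+L\Delta)/\epsilon^2)$ calls. In every dimension, $\Omega(\epsilon^{-2})$ calls are necessary.

### 3.2 Case (ii): Dimension at Least Four; Few Batches

**Theorem 6.** Let $d\ge4$. Put $\alpha=(d+1)/2$ on $\mathcal M$ and $\alpha=d-1$ on $\mathbb R^d$. Then $\tilde O(\epsilon^{-\alpha})$ calls in $O(\log(1/\epsilon))$ batches suffice. Every algorithm with $k$ batches needs $\Omega(k^{1-d}\epsilon^{-\alpha})$ calls.

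### 3.3 Case (iii): Dimension at Least Four; Unlimited Batches

**Theorem 7.** Let $d\ge4$. On every $\mathcal M$, and on $\mathbb R^d$, the SFO complexity is
$$\tilde\Omega\Big(\epsilon^{-2-\frac{(d-3)^2}{2d(d-1)}}\Big).$$

In particular, no BS or learning rate schedule, adaptive or not, gives SFO complexity $\tilde O(\epsilon^{-2})$ when $d\ge4$.

### 3.4 Case (iv): High Dimension; Unlimited Batches

**Theorem 8.** On every $\mathcal M$, the SFO complexity is $\tilde O(\epsilon^{-4+16/(d+12)})$. If $d\ge16$, it is also $\Omega(\epsilon^{-4+16/(d+4)})$.

## 4 Conclusion

The rate $\epsilon^{-2}$ is attainable, up to logarithms, on manifolds such as $S^2$, $S^3$ and $SO(3)$, and on no compact manifold of higher dimension. The usual exponent $4$ is never optimal on a fixed compact manifold, but it is the limit as $d\to\infty$.

Our algorithms are not plain RSGD, and their constants can grow exponentially with $d$. We have not found the exact exponent for unlimited batches in any fixed $d\ge4$. For $d=4$, it lies between $2+\frac1{24}$ and $\frac52$.

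## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 4

Consider a segment $[p,q]$ of length $\lambda$, and let $u(t)=\langle\nabla F(p+t(q-p)),q-p\rangle$. Then $F(q)-F(p)=\int_0^1u$.

The total variation of $u$ is at most $L\lambda^2$ on $\mathbb R^d$. In a chart it is $O(\lambda)$, because $|u|\lesssim\lambda$ and $u(t)-2\Lambda\lambda^2t$ is nonincreasing by (1).

Average the oracle's estimates of $u$ at $n$ equally spaced nodes. The bias is at most the total variation divided by $n$. The variance is $O(\sigma^2\lambda^2/n)$. Chebyshev's inequality and a median of repetitions therefore give accuracy $a$, with probability $1-\delta$, from
$$O\big((1+V\lambda^2/a^2)\log(1/\delta)\big) \tag{2}$$
calls in one batch.

Subdivide each box dyadically $J$ times, with $4^J\asymp\Lambda r^2/a$, so that the final cells have diameter at most $\sqrt{a/\Lambda}$. Let $\mathcal N$ be the set of their vertices. A point $z$ is a convex combination of the vertices of its cell, so some vertex $v$ has $\langle\nabla F(z),v-z\rangle\le0$. Part 1 now follows from (1).

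Join each level-$0$ vertex to $x$, and each new level-$j$ vertex to a nearest vertex of level $j-1$ in its box. Level $j$ has $O(2^{j(d-1)})$ edges of length $O(r2^{-j})$. Estimate every edge difference within $a/(J+1)$ and sum along paths. Since $4^J\lesssim Vr^2/a^2$, (2) bounds the cost, up to logarithmic factors, by
$$\frac{Vr^2}{a^2}\sum_{j=0}^J2^{j(d-3)}.$$
This proves part 2. ∎

Below we condition on all estimates being accurate. A union bound costs one logarithmic factor.

### A.2 Upper Bounds in Theorems 5 and 6

A *trap* consists of an open axis-parallel box $P$, a point $x\in P$ and a number $e\le\epsilon$ such that
$$F(z)>F(x)-e|z-x|\qquad\text{for all }z\in\partial P. \tag{3}$$

**Selection rule.** Given a scan with estimates $\hat F(v)$, minimize $\hat F(v)+e|v-x|$ over $\mathcal N$. Let $x'$ be the minimizer if the minimum is below $-a$, and let $x'=x$ otherwise. In both cases,
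$$F(x')+e|x'-x|\le F(x), \tag{4}$$
and the left side is at most $F(v)+e|v-x|+2a$ for every $v\in\mathcal N$. Lemma 4(1) and the triangle inequality then give
$$F(z)\ge F(x')-e|z-x'|-3a-e\sqrt{a/\Lambda}\qquad(z\in\Sigma). \tag{5}$$

**Initial trap.** On $\mathbb R^d$, take $x=x_0$, $e=\epsilon/2$, and the cube of half-side $3\Delta/\epsilon$ centered at $x_0$.

On $\mathcal M$, scan the boundary of $[-1,1]^d$ in every chart, with $a=\epsilon/16$. Join each face to $x_0$ by $O(1)$ chart segments so that the estimates are comparable. The selection rule with $e=0$ gives a point $x$ with $f(x)\le f(x_0)$ and $f\ge f(x)-3a$ on all these boundaries. In some chart $x\in[-\frac12,\frac12]^d$. In that chart, $P=(-1,1)^d$ is a trap with $e=\epsilon/2$.

**Halving a trap.** Suppose that all sides of $P$ are at most $r$, where $r\ge\epsilon/\Lambda$. Let $\Sigma$ be the intersection of $\overline P$ with the hyperplanes of the grid of spacing $r/6$. Scan it with $a=\mu^2\epsilon r$, where $\mu\in(0,1)$ is fixed below, and select $x'$.

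By (3) and (4), $x'\in P$, and (3) remains true with $x'$ in place of $x$. The last two terms in (5) total at most $4\mu\epsilon r$.

Let $Q$ be the open cube formed by $3^d$ grid cells, with $x'$ in the central cell. Every point of $\partial(P\cap Q)\setminus\partial P$ lies in $\Sigma$ at distance at least $r/6$ from $x'$. Hence $(P\cap Q,\ x',\ e+25\mu\epsilon)$ satisfies (3), and its sides are at most $r/2$.

We reach $r<\epsilon/\Lambda$ after $k=O(\log(1/\epsilon))$ steps. Choosing $\mu=1/(50k)$ keeps $e\le\epsilon$.

**Termination.** If $\nabla F(x)\ne0$, the ray from $x$ in direction $-\nabla F(x)$ meets $\partial P$ at a distance $t\in(0,\sqrt d\,r]$. By (1) and (3),
$$|\nabla F(x)|<e+\Lambda t\le(1+\sqrt d)\epsilon .$$
By (4), the objective value never increased. After rescaling $\epsilon$ by a constant, $x$ is an $\epsilon$-solution.

Each step uses one batch of size $\tilde O\big(V\epsilon^{-2}(\Lambda r/\epsilon)^{(d-3)_+/2}\big)$. On $\mathcal M$ we have $r\le2$. On $\mathbb R^d$ we have $r\le6\Delta/\epsilon$ and $V\le\sigma^2+6L\Delta$. The stated bounds follow. ∎

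### A.3 Upper Bound in Theorem 8

**Descent routine.** At $x$, compute an estimate $\hat g$ within $\epsilon/4$ of $\mathrm{grad}f(x)$, using $\tilde O(\epsilon^{-2})$ calls. If $\|\hat g\|\le3\epsilon/4$, return $x$. Otherwise move to $\mathrm{Retr}_x(-\frac{\epsilon}{2L}\hat g/\|\hat g\|)$. This step has length $O(\epsilon)$ and lowers $f$ by at least $\epsilon^2/(8L)$.

**Net.** Put $h=\epsilon^{8/(d+12)}$ and $a=h^2$, and normalize $f(x_0)=0$. Chart grids of mesh $ch$ form a set $\mathcal N$ of $O(h^{-d})$ points. As in Lemma 4, each $z$ has a point $v(z)\in\mathcal N$ within distance $h$ such that $f(v(z))\le f(z)+a$. By (2), an estimate $\hat f(v)$ with error at most $a$ costs $\tilde O(h^{-4})$ calls.

The algorithm has four steps.

1. Sample $\lceil h^{-d/2}\log(1/\epsilon)\rceil$ net points uniformly, and apply the selection rule with $e=0$ to obtain $y$. With high probability the sample includes one of the $\lceil h^{-d/2}\rceil$ lowest net points. Then at most $h^{-d/2}$ net points have value below $f(y)-2a$.
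2. Run the descent routine from $y$ until it returns or has guaranteed a decrease of $12a$. In the latter case, call the resulting point $y'$.
3. Call a net point *low* if $\hat f(v)<\hat f(y)-5a$. By breadth-first search, find the set $\mathcal C$ of low points reachable from $y'$ through low points by hops of length at most $3h$.
4. Run the descent routine from a minimizer $v^*$ of $\hat f$ on $\mathcal C$.

Low points have value below $f(y)-3a$, so step 3 needs $O(h^{-d/2})$ value estimates. Conversely, every net point with value at most $f(y)-8a$ is low. Thus $v(y')\in\mathcal C$ and $f(v^*)\le f(y)-9a$.

For each iterate $z$ of step 4, the point $v(z)$ is therefore low. Consecutive such points are within $3h$ of each other, so all belong to $\mathcal C$. A decrease of $4a$ would give $\hat f(v(z))<\hat f(v^*)$, which is impossible. Hence the routine returns an $\epsilon$-solution before then.

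The total cost is $\tilde O(h^{-d/2-4}+h^2\epsilon^{-4})=\tilde O(\epsilon^{-4+16/(d+12)})$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Lower Bound in Theorem 5

On $\mathcal M$, choose a smooth $u$ with $u(x_0)=0$ for which $0$ is a regular value. For large $C$, the functions $\pm C\epsilon u$ have no common $\epsilon$-solution. On $\mathbb R^d$, use $\frac L2|x|^2\pm2\epsilon x_1$ with $x_0=0$.

Let the sample function contain the signed term, divided by $p$, with probability $p$, and omit it otherwise. A suitable $p\asymp\epsilon^2$ meets the variance bound. With at most $1/(10p)$ calls and a uniformly random sign, the success probability is at most $\frac12+\frac1{10}$. ∎

### B.2 Wells and Sample Functions

From now on, $D=d-1\ge3$, and points are written $(s,y)\in\mathbb R\times\mathbb R^D$. We work in magnified units. Gradients must stay above a positive constant, and the noise level is an integer $\nu\asymp1/\epsilon$. The size parameters below tend to infinity, and $u\ll v$ means $u/v\to0$. Constants may depend on the fixed depth of the recursion.

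Fix a smooth $\phi$ with $\phi=1$ on $[0,1]$, $\phi'<0$ on $(1,2)$ and $\phi=0$ on $[2,\infty)$. Write $\phi_{\gamma,\rho}=\phi(|y-\gamma|/\rho)$. A *well* is a term $-H\phi_{\gamma,\rho}$ whose depth $H$, center $\gamma$ and radius $\rho$ may depend on $s$.

We define functions on consecutive $s$-intervals, called *phases*, and choose additive constants to make them match. A quantity *moves* during a phase if it follows a rescaled copy of a fixed smooth monotone ramp that is constant near both ends.

**Lemma 9 (Moving Wells).** On a phase, let
$$F=s+\mathrm{const}-H(s)\phi_{\gamma,\rho_1}-\bar H\phi_{\gamma,\rho_2},$$
where $H'=2$, $\rho_1\lesssim H\lesssim\rho_1^2$, and $\bar H$ is a constant with $0\le\bar H\lesssim\rho_2^2$. Let $\gamma,\rho_1,\rho_2$ move, with all radii and displacements at most a constant times the phase length. Then $|\nabla F|\gtrsim1$ and $\|\nabla^2F\|\lesssim1$.

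*Proof.* The $y$-gradients of the two wells point in the same direction, and all speeds are $O(1)$. Hence
$$\partial_sF=1-2\phi_{\gamma,\rho_1}+O(|\nabla_yF|).$$
This gives the lower bound when $\phi_{\gamma,\rho_1}\notin[\frac14,\frac34]$. Otherwise $|\nabla_yF|\gtrsim H/\rho_1\gtrsim1$. The accelerations are $O(1/\rho_i)$, so the second derivatives are $O(H/\rho_1^2+1/\rho_1+\bar H/\rho_2^2)$. ∎

Our functions have the form $\beta(s)$ plus a sum of *pieces*, most of which are wells on a single phase. Each piece $u$ has a smooth *label* $g\in[1,\nu/2]$ satisfying
$$|\nabla u|+|u|\,|\nabla\log g|\lesssim g. \tag{6}$$

Fix a smooth $\psi\ge0$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(t-j)=1$. For $\xi$ uniform on $\{1,\dots,\nu^2\}$, set
$$M_\xi(g)=\sum_{j\ge0}\psi(\log_2g-j)\,\nu^24^{-j}\,\mathbf 1\{\xi\le4^j\}.$$
The sample function $F_\xi$ is obtained by multiplying each piece by $M_\xi(g)$. Since $\mathbb E M_\xi(g)=1$, we have $\mathbb EF_\xi=F$.

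A call $(x,\xi)$ *exposes* a piece if $x$ lies in its support and $\xi\le4g(x)^2$. An unexposed piece contributes nothing to $\nabla F_\xi(x)$. By (6), an exposed piece contributes $O(\nu^2/g)$, and exposure has probability at most $4g^2/\nu^2$. So if only $O(1)$ pieces overlap, the variance is $O(\nu^2)$.

### B.3 Passages

Let $w\le\ell\le R\lesssim w^2$. A *passage* with parameters $(w,\ell,R)$ is a smooth function $F=\beta(s)+\sum(\text{pieces})$ on $[0,S]\times\mathbb R^D$, where $S\lesssim R$. It depends on independent random variables $Z_0,\dots,Z_N$ and has the following properties.

- **(P1)** $|F|\lesssim w^2$, $1\lesssim|\nabla F|\lesssim w$ and $\|\nabla^2F\|\lesssim1$. The function $\beta$ is deterministic, with $\beta(0)=0$ and $\beta'\ge1$.
- **(P2)** The pieces are supported in $|y|\le R$, have labels at most $w$, and have bounded overlap. Every $F_\xi$ is smooth. Each piece has a fixed *index* $i$ and depends only on $Z_{\le i}$.
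- **(P3)** Near each end, $\beta'=1$ and the only piece is $-H\phi_{\gamma,w}$, with label $w$, deterministic $H$, and $H'=2$. At the entrance, $\gamma=0$ and $H(0)=w^2$. At the exit, $w^2\le H\lesssim w^2$, and $\gamma=Y$ is a function of $Z_N$ that is uniform on a fixed ball of radius $\ell$.

The passage is *$(\kappa,\Gamma)$-hard* if, for all $x$ and $0\le i<j\le N$,
$$\mathbb P(\text{a call at }x\text{ exposes an index}\ge j\mid Z_{\le i})\lesssim\frac{\kappa}{\nu^2(j-i)}, \tag{7}$$
and, for all $s$ and all values of $Z$,
$$\int\mathbb P_\xi(\text{a call at }(s,y)\text{ exposes some piece})\,dy\lesssim\frac{\Gamma}{\nu^2}. \tag{8}$$

Each well introduced while building a passage of width $w$ gets the label $g=\min\{\rho,w^2/\rho\}$. These wells will have $H\lesssim\min\{\rho^2,w^2\}$, $|H'|\lesssim g$ and bounded speeds, so (6) holds. Within a phase, a radius stays on one side of $w$. Wells that join at a phase boundary have equal labels. Hence the sample functions are smooth. The contribution of such a well to $\Gamma$ is of order
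$$g^2\rho^D=\min\{\rho^{D+2},\,w^4\rho^{D-2}\}. \tag{9}$$

**Lemma 10 (Base Passage).** If $w\le\ell\le w^2$, there is a $(w^4/\ell^2,\ w^4\ell^{D-2})$-hard passage with parameters $(w,\ell,3\ell)$ and $N=1$.

*Proof.* Let $Z_1=Y$ be uniform on the centered ball of radius $\ell$. Take $F=s-(w^2+2s)\phi_{\gamma,\rho}$ on three phases of length $\ell$. First move $\rho$ from $w$ to $\ell$, with index $0$. Then move $\gamma$ from $0$ to $Y$, and finally move $\rho$ back to $w$, both with index $1$.

Lemma 9 gives (P1), and (9) gives (8). In the second phase, the exposure probability is at most $4w^4/(\ell\nu)^2$. In the third, averaging (9) over $Y$ gives the same order. This proves (7). ∎

**Lemma 11 (Amplification).** Suppose that $F_*$ is a $(\kappa,\Gamma_*)$-hard passage with parameters $(w_*,\ell_*,R_*)$ and last index $N_*$. Let $n\g g1$ be an integer, and suppose that
$$w_*\ll w\ll R_*\le\ell,\qquad n(w_*^2+\ell)\lesssim w^2, \tag{10}$$
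$$N_*w^{D+2}\lesssim\kappa\ell_*^D, \tag{11}$$
$$nN_*\big(\Gamma_*+w^4R_*^{D-2}\big)\lesssim\kappa\ell^D. \tag{12}$$
Then there is a $(\kappa,w^2R^D)$-hard passage with parameters $(w,\ell,R)$, where $R\asymp n^{1/d}\ell$ and $N=nN_*$.

*Proof.* **Step 1: a chain of rooms.** Take $W_1,\dots,W_{n+1}$ uniform on the centered ball of radius $\ell$, and $n$ copies of $F_*$ with exits $Y_1,\dots,Y_n$, all independent. Put $X_a=W_a+Y_a$. Choose $\tau\asymp R_*$ with $\tau\le w_*^2/4$.

A *transit* is a phase of length $\ell$, as in Lemma 9, with a single well of radius $w$ whose center moves. Start at depth $w^2$ with a transit from $0$ to $W_1$. Then perform the following cycle for $a=1,\dots,n$.

1. *Split* (length $\tau$). Write the current depth as $H+\bar H$, with $H=w_*^2-2\tau$ initially. As in Lemma 9, move $\rho_1$ from $w$ to $w_*$, and $\rho_2$ from $w$ to $2R_*$. At the end, $H=w_*^2$.
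2. *Room.* Use the $a$-th copy of $F_*$, translated by $W_a$, together with the well $-\bar H\phi_{W_a,2R_*}$.
3. *Transfer* (length $\tau$). Continue the exit depth $H$ of the copy with $H'=2$. Move $\theta$ from $0$ to $1$ in
$$F=s+\mathrm{const}-H\phi_{X_a,w_*}-\bar H\big[\theta\phi_{X_a,w}+(1-\theta)\phi_{W_a,2R_*}\big].$$
4. *Merge* (length $\tau$). Move the inner radius from $w_*$ to $w$, leaving one well of depth $H+\bar H$.
5. *Transit* from $X_a$ to $W_{a+1}$.

In each cycle, the total depth and $\beta$ increase by $O(w_*^2+\ell)$. By (10), both remain $O(w^2)$.

Lemma 9 applies to phases 1, 4 and 5, because $w\le R_*\lesssim w_*^2$. In phase 2, $F$ equals the copy up to a constant where $|y-W_a|\le2R_*$, and $\partial_sF\ge1$ elsewhere.

In phase 3, the bracket equals $1$ where $|y-X_a|\le w$, so Lemma 9 applies there. Elsewhere,
$$\partial_sF=1+\bar H\theta'\,(\phi_{W_a,2R_*}-\phi_{X_a,w})\ge1 .$$
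The upper bounds on derivatives in phases 2 and 3 follow from $\bar H\lesssim w^2$ and $\tau\gtrsim w$.

The resulting function satisfies (P1) and (P3), with exit $W_{n+1}$. Its pieces lie in $|y|\le5\ell$, and its length is $S\asymp n\ell$.

**Step 2: exposure probabilities.** Put the $i$-th random variable of copy $a$ into $Z_{(a-1)N_*+i}$, and shift the indices of its pieces accordingly. For $0\le a\le n$, also put $W_{a+1}$ into $Z_{aN_*}$. The initial transit has index $0$. In cycle $a$, new wells centered at $W_a$ have index $(a-1)N_*$, and the other new wells have index $aN_*$. This gives (P2).

Fix a point in cycle $a$ and indices $i<j\le aN_*$.

Suppose first that $i\ge(a-1)N_*$. The pieces of the copy satisfy (7) by hypothesis. Every other piece of index above $i$ is a well of radius at most $w$, centered at a fixed convex combination of $W_a+Y_a$ and $W_{a+1}$. Both $Y_a$ and $W_{a+1}$ are independent of $Z_{\le i}$, and one has weight at least $1/2$. So the center has conditional density $O(\ell_*^{-D})$. By (9) and (11), the exposure probability is $O(\kappa/(\nu^2N_*))$. This suffices because $j-i\le N_*$.

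Suppose next that $i<(a-1)N_*$. Then $W_a$ and $W_{a+1}$ are both independent of $Z_{\le i}$. Even conditionally on copy $a$, each piece in the slice through our point is translated by a vector of density $O(\ell^{-D})$. By (8), (9) and (12), the exposure probability is at most a constant times
$$\frac{\Gamma_*+w^4R_*^{D-2}}{\nu^2\ell^D}\lesssim\frac{\kappa}{\nu^2nN_*}.$$
This proves (7).

**Step 3: folding.** Put $m=\lceil n^{1/d}\rceil$ and let $C_0$ be a large constant. In the lattice $C_0\ell\,\mathbb Z^d$, start at the origin with one step along $e_1$. Traverse an $m\times\dots\times m$ grid in that layer by a self-avoiding path. Step along $e_1$, traverse the next layer in reverse order, and continue in this way.

Round the corners, and tilt the path by adding $m^{-D}$ times its arclength to the first coordinate. That coordinate is nondecreasing, so tilting decreases no distance. Stop with a straight segment along $e_1$ of length comparable to $C_0\ell$, chosen to make the total length $S$.

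We obtain a unit-speed curve $c:[0,S]\to\mathbb R^d$ with these properties:

- it lies in a ball of radius $O(m\ell)$ about the origin;
- $c_1'\gtrsim m^{-D}$, and $\tilde S:=c_1(S)\asymp m\ell$;
- $|c''|\le1/(20\ell)$, $|c'''|\lesssim\ell^{-2}$, and its normal tube of radius $10\ell$ is embedded.

Let $\Phi(s,y)=c(s)+\sum_jy_jn_j(s)$, where $(n_j)$ is the parallel normal frame that is standard at $s=0$. On the tube, $\Phi$ has bounded distortion and second derivatives $O(1/\ell)$. Moreover, $\partial_s\Phi$ is $c'$ times a factor in $[\frac12,\frac32]$.

Choose a smooth $B$ on $[0,\tilde S]$ that agrees with $\beta$ near the corresponding ends. Require $1\le B'\lesssim w$ and $|B''|\lesssim1$, with $B'\gtrsim m^D$ except within distance $\ell$ of the ends. This is possible because $S\le\beta(S)\lesssim w^2\le\ell^2$ and $S/\tilde S\asymp m^D$.

Define $\tilde F(x)=B(x_1)$ off the tube. At $x=\Phi(s,y)$, define
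$$\tilde F(x)=B(x_1)+\phi_{0,5\ell}\cdot\big(F(s,y)-B(x_1)\big).$$
For $|y|\le5\ell$ this equals $F(s,y)$. For $5\ell\le|y|\le10\ell$, its $s$-derivative is a convex combination of $\beta'\ge1$ and $B'\,\partial_s\Phi_1\gtrsim1$. The last bound also holds near the ends, where the tube is straight. So $|\nabla\tilde F|\gtrsim1$ everywhere. The upper bounds in (P1) follow from $|F-B|\lesssim w^2$ and $\ell\ge w$.

The old pieces are carried along by $\Phi$, which preserves (6) and (7). The only new piece is $\phi_{0,5\ell}\cdot(\beta(s)-B(x_1))$. It is deterministic and vanishes near both ends. Give it index $0$ and label $w$. Since all labels are at most $w$, (8) holds with $\Gamma=w^2R^D$. ∎

### B.4 From a Passage to an Instance

**Lemma 12.** There are $c>0$ and $\nu\asymp1/\epsilon$ such that a passage with $R\le c\nu$ yields a random instance on $\mathcal M$, and a passage with $w\le c\nu$ yields one on $\mathbb R^d$. Every $\epsilon$-solution corresponds to a point with $|y-Y|\le2w$. On $\mathbb R^d$, so does every point with gradient norm at most $\epsilon$. Bounds on the probability of exposing positive indices are preserved.

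*Proof.* Write $r=|y|$. Add a smooth function $\mu(r)$ with $\mu=0$ on $[0,R]$, $0\le\mu'\le1$, $\mu'=1$ on $[2R,\infty)$ and $|\mu''|\lesssim1$. Where it is nonzero, we still have $\partial_sF\ge1$.

**Exit.** For $s\ge S$, continue the formula in (P3), multiplying the well by a factor that moves from $1$ to $0$ on $[S,S+w]$. Outside the *cap* $[S,S+w]\times\{|y-Y|\le2w\}$, this extension has $\partial_sF=1$. A call at $(s,y)$ exposes the cap only if the call at $(S,y)$ with the same $\xi$ would expose the exit well.

**Entrance.** Define $r_1<r_2$ by $\phi(r_1/w)=\frac34$ and $\phi(r_2/w)=\frac14$. Put $P_1=\mu-w^2\phi(r/w)$. Choose a smooth $P_0$, with $|P_0'|\lesssim w$ and $|P_0''|\lesssim1$, such that:

- $P_0=P_1$ on $[0,r_2]$, and $0\le P_1-P_0\lesssim w^2$ everywhere;
- $P_0'\gtrsim w$ on $[r_1,2w]$, and $P_0'\gtrsim1$ beyond $2w$.

Such a function exists because $P_1(r_2)=-w^2/4$ and $R\lesssim w^2$. Indeed, half of the remaining climb to $0$ can be spread over $[r_2,2w]$, and the other half over $[2w,2R]$.

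Let $\theta$ move from $0$ to $1$ on $[-w,0]$. Let $b$ equal $2s$ on $[-w,0]$ and be constant for $s\le-2w$, with $0\le b'\le2$ and $|b''|\lesssim1$. For $s\le0$, set
$$F=-s+b(s)\big(1-\phi(r/w)\big)+\theta P_1+(1-\theta)P_0 .$$
This joins the passage smoothly and has bounded Hessian. Its gradient is bounded below in each of four regions:

- if $r\le r_1$, then $\partial_sF\le-\frac12$;
- if $r_1\le r\le r_2$, then $\partial_rF\gtrsim w$;
- if $r\ge r_2$ and $s\ge-w$, then $\partial_sF\ge\frac12$;
- if $r\ge r_2$ and $s\le-w$, then $\partial_rF\gtrsim1$.

Extend $F_\xi-F$ to $s\le0$ as $\theta$ times its formula at the entrance. This extension does not depend on $Z$, has mean zero, and adds gradient variance $O(\nu^2)$.

**Scaling.** We now have $|\nabla F|\gtrsim1$ outside the cap, $F(0)=-w^2$, and $F(0)-\inf F\lesssim w^2$. On $\mathbb R^d$, take $x_0=0$ and $f_\xi(x)=\lambda\nu^{-2}F_\xi(\nu x)$. A small constant $\lambda$ ensures the bounds $L,\sigma,\Delta$. Taking $\nu$ to be a small multiple of $\lambda/\epsilon$ makes the gradient norm exceed $\epsilon$ outside the cap.

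For $\mathcal M$, observe that $F>-w^2$ outside $[0,S+w]\times\{r\le R\}$. Multiply $F$ and all $F_\xi$ by $\phi(|x|/(CR))$, with $C$ large. The Hessian stays bounded because $R\ge w$. Every modified point still has value above $F(0)$, so it cannot be a solution.

After scaling, the support fits in a chart centered at $x_0$, and we extend by zero. The resulting $f$ has $C^2$ norm $O(\lambda)$. For small $\lambda$, Assumption 1 follows from Taylor's formula when $\|v\|\le1$, and from the bounds on $f$ and its gradient when $\|v\|\ge1$. ∎

### B.5 The Cost of Crossing a Passage

**Lemma 13.** If the passage satisfies (7), with $N\ge2$ and $w\ll\ell$, then the instance in Lemma 12 requires $\Omega(\nu^2N/(\kappa\log^2N))$ calls.

*Proof.* Write the bound in (7) as $\kappa_0/(j-i)$, where $\kappa_0\asymp\kappa/\nu^2$. The *progress* of a run is the largest index exposed so far, initially $0$.

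Let $\mathcal R_e$ be the run with the same samples and internal randomness, but with all pieces of index above $e$ deleted from the answers. It depends on $Z$ only through $Z_{\le e}$. It makes the same calls as the true run, up to and including the first call that exposes an index above $e$.

Put $J=1+\log_2N$ and $\eta=1/(80J)$. For each power of two $m\le N$, partition the indices into blocks of $m$ consecutive integers. Consider a block $I$ with last element $e$, and the first $\lfloor\eta m/\kappa_0\rfloor$ calls that $\mathcal R_e$ makes while its progress is in $I$. Call $I$ *lucky* if one of these calls would expose an index at least $e+m$.

The location of a call, and whether it belongs to this list, are determined by $Z_{\le e}$, the earlier samples and the internal randomness. So (7) gives $\mathbb P(I\text{ is lucky})\le\eta$. For each $m$, at most $N/m$ blocks can be lucky. By Markov's inequality, with probability at least $0.9$,
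$$\sum_{I\text{ lucky}}4|I|\le N/2. \tag{13}$$

Each jump in the true progress has size in $[2m-1,4m-2]$ for exactly one $m$. Assign the jump to the block of size $m$ containing its starting index. The jump lands at least $m$ beyond that block, so each block receives at most one jump.

If the block is not lucky, the true run made more than $\eta m/\kappa_0$ calls while its progress was in the block. Each call is counted in at most $J$ blocks.

Suppose that (13) holds and the progress reaches $N$ within $T$ calls. Then the jumps assigned to blocks that are not lucky total at least $N/2$. Hence $JT\ge\eta N/(8\kappa_0)$.

For smaller $T$, the output therefore equals that of $\mathcal R_{N-1}$ with probability at least $0.9$. That output is independent of $Y$, so it is a solution with probability $O((w/\ell)^D)=o(1)$. The average success probability is below $2/3$, so the same holds for some fixed instance. ∎

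### B.6 Lower Bound in Theorem 6

Take $w^2\asymp\nu$ on $\mathcal M$ and $w\asymp\nu$ on $\mathbb R^d$, with small constants. Put $\ell=w^2/(k+1)$. We may assume $\ell\ge Cw$ for a large $C$, since otherwise the claim follows from B.1.

Let $Z_0=0$, and let $Z_1,\dots,Z_{k+1}$ be independent and uniform on the centered ball of radius $\ell$. Starting at depth $w^2$, join $Z_{a-1}$ to $Z_a$ by a transit of index $a$, for $a=1,\dots,k+1$. By Lemma 9, this is a passage with $R=w^2$. Apply Lemma 12.

Simulate the algorithm, answering batch $b$ with only the pieces of index at most $b$. The locations in batch $b$ then depend on $Z$ only through $Z_{\le b-1}$. Given these variables, the center of any well of index above $b$ has density $O(\ell^{-D})$.

By (9), a run with $T$ calls differs from this simulation with probability $O(Tw^{D+2}/(\nu^2\ell^D))$. The simulated output is independent of $Y=Z_{k+1}$, so it succeeds with probability $O(C^{-D})$. Therefore
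$$T\gtrsim\nu^2w^{d-3}k^{1-d},$$
which gives both claims. ∎

### B.7 Proof of Theorem 7

Choose $\ell_*=w^{1+2/D}$ and $w_*=\sqrt{\ell_*}$. Lemma 10 gives a passage with $N_*=1$, $\kappa=1$, $R_*=3\ell_*$ and $\Gamma_*=\ell_*^D\le w^4R_*^{D-2}$. Set
$$n\asymp w^{\frac{(D-2)^2}{D(D+1)}},\qquad\ell=w^2/n .$$

Since $D>2$, we have $w_*\ll w$ and $1\ll n\ll w^{1-2/D}$. These give (10). Condition (11) holds by the choice of $\ell_*$. Condition (12) reduces to
$$n^{D+1}\lesssim w^{2D-4-(D-2)(1+2/D)}=w^{(D-2)^2/D},$$
which holds by the choice of $n$.

Lemma 11 gives a passage with $N=n$ and $R\lesssim w^2$. Take $w^2\asymp\nu$ with a small constant. Lemmas 12 and 13 give the lower bound $\tilde\Omega(\nu^2n)$, where $n\asymp\nu^{(d-3)^2/(2d(d-1))}$. ∎

### B.8 Lower Bound in Theorem 8

Let $D\ge15$, and put
$$p=1+\frac8D+\frac{10}{D^2},\qquad q=\frac{1+4/D}{p}.$$
Then $0<1-q\le5/D$. Also $p\le2q$, because
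$$p^2-2-\frac8D=-1+\frac8D+\frac{84}{D^2}+\frac{160}{D^3}+\frac{100}{D^4}<0 .$$

Fix $K$. Define the scales by $w_{k-1}=w_k^q$ and $\ell_k=w_k^p$, and let $n_k=\lfloor(w_k/w_{k-1})^2\rfloor$. Start from Lemma 10 at level $0$, so that $1\le\kappa\le w_0^2$. We apply Lemma 11 for $k=1,\dots,K$.

To check its hypotheses, write $w=w_k$, $\ell=\ell_k$ and $n=n_k$. Since $n_j^{1/d}\le w_j^{10/D^2}$ for every $j$, induction gives
$$\ell_*=w^{1+4/D},\qquad R_*\lesssim\ell\,w^{-4/D},\qquad nN_*\le w^2,\qquad\Gamma_*\lesssim w^2R_*^D .$$
Condition (10) follows from these bounds and $\ell\le w_*^2$. Condition (11) follows from $N_*w^{D+2}\le w^{D+4}=\ell_*^D$. The left side of (12) is $O(w^4R_*^D)=O(\ell^D)$.

The final passage has
$$N/\kappa\gtrsim w_K^{2-4q^K},\qquad R\lesssim w_K^{1+8/D+20/D^2}.$$
Choose $w_K$ so that the last power is a small multiple of $\nu$. Up to logarithms, Lemmas 12 and 13 give a lower bound with exponent
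$$2+\frac{2-4q^K}{1+8/D+20/D^2}.$$
As $K\to\infty$, this tends to
$$4-\frac{16D+40}{D^2+8D+20}>4-\frac{16}{D+5}=4-\frac{16}{d+4}.$$
A sufficiently large fixed $K$ proves the claim, and the strict inequality absorbs the logarithms. ∎
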